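# A Width Threshold for Resolute Choice in Symmetric Decision Trees with Nearly Fair Coins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fargier, Jeantet and Spanjaard [2011] compute the min expected utility of a strategy, in a decision tree with probability intervals, by a program with exponentially many variables. We ask how narrow the intervals must be for a small linear program to exist. Our trees involve n coins and a fair die, with at most h coins per path, coin intervals contained in [(1−w)/2, (1+w)/2], and no independence constraints. For symmetric trees, even h ≥ 4 and n ≥ 6h, the answer is governed by κ = n·w^(2/h)/h. If κ ≤ e⁻³, linearly many inequalities suffice, evaluating a strategy is polynomial, and selecting one is NP-complete. If κ ≥ 2, some trees require (3/2)^(n/2) inequalities in every exact linear formulation; for fixed h, evaluation becomes NP-complete and selection Σ₂ᵖ-complete. For symmetric trees with h = 2, the threshold for evaluation is w = (1+o(1))/n. Without symmetry, exact evaluation is already hard for h = 7 and exponentially small w.

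## 1 Introduction

An agent who plans a sequence of tests or bets seldom knows the relevant probabilities exactly. In the model of Gilboa and Schmeidler [1989], she holds a set of priors and judges a plan by its least expected utility. If she is *resolute* [McClennen, 1990], she makes this judgement once, at the root of her decision tree.

Fargier *et al.* [2011] describe the priors by intervals attached to the chance nodes. When a variable recurs in several branches, probabilities picked from these intervals need not come from any joint distribution. They therefore introduce one unknown for every joint outcome. Without independence constraints, this gives a linear program of exponential size. They also prove that evaluation is NP-hard, using independent variables and intervals [0,1]. Their experiments on non-separable trees concern a different regime, with no independence constraints and intervals of width w around a precise distribution.

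In this regime one may hope for a much smaller program, since the problem is trivial at w = 0. The topic of this paper is how far that hope extends when the precise distribution is uniform. For symmetric trees with n coins and at most h coins per path, h fixed and even, we show that it extends to widths of order $n^{-h/2}$ and no further. Below this width, the nonnegativity constraints on joint outcomes can simply be deleted. A constant factor above it, no exact linear formulation of polynomial size exists.

NP-hardness is known for the Hurwicz criterion in non-separable trees [Jeantet and Spanjaard, 2009], for probabilistic satisfiability [Georgakopoulos *et al.*, 1988] and for non-rectangular robust Markov decision processes [Wiesemann *et al.*, 2013]. Unconditional lower bounds on linear programs are known for correlation polytopes [Fiorini *et al.*, 2015; Kaibel and Weltge, 2015]. These results do not cover a small neighbourhood of the uniform distribution, where consistency may be automatic.

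The closest work on that neighbourhood is by O'Donnell and Zhao [2018]. For even h, they identify $n^{-h/2}$ as the scale of bias at which an almost h-wise uniform distribution can be far from every h-wise uniform one. Our positive result is an application of their argument. Our main contribution is the lower bounds, which show that exponential complexity appears at the same scale at which consistency first matters.

Section 2 sets out the framework. Sections 3 and 4 treat the evaluation and the selection of a strategy. Section 5 gives the exact constant for h = 2 and shows that symmetry is needed.

## 2 Decision Trees with Nearly Fair Coins

A decision tree $\mathcal T$ has a set $\mathcal N$ of decision, chance and utility nodes. Each chance node observes a variable not yet observed on its path. We write $E_N$ for the event formed by the observations leading to node N. An interval $[p^-,p^+]$ on the branch from a chance node N to its child N′ stands for

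$$p^-P(E_N)\le P(E_{N'})\le p^+P(E_N).\tag{1}$$

The set $\mathcal P_{\mathcal T}$ of priors, assumed nonempty, consists of all joint distributions that satisfy (1). For a strategy s, let $EU(P,s)=\sum_N P(E_N)u(N)$, the sum being over the utility nodes of s, and let $\underline{EU}(s)=\min_{P\in\mathcal P_{\mathcal T}}EU(P,s)$.

Let 1 ≤ h ≤ n and 0 < w < 1. In a *coin tree* with parameters (n,h,w):

- the variables are among n coins $X_1,\dots,X_n\in\{-1,1\}$ and a die $X_0$ with some number F of faces;
- every path observes at most h coins;
- at every die node, each face has probability exactly 1/F;
- at every coin node, the interval for outcome 1 is contained in $I_w=[\frac{1-w}2,\frac{1+w}2]$.

The tree is *symmetric* if, whenever a node is reached by observing some sequence of variables, every assignment of values to that sequence also leads to a node. This holds in particular if the next variable observed never depends on earlier outcomes. We put $\kappa=nw^{2/h}/h$. For a coin value x we write $\bar x=(1+x)/2$, and $\chi_S$ denotes the product of the coins in S.

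**Example 1** *Let n be even. The agent may observe any two coins, with interval $I_w$ for each, and then roll the die. She may instead let the die pick a pair {i,j} and receive $X_iX_j$. Each pair, taken alone, can have correlation −w. However, $E(\sum_iX_i)^2\ge0$ forces the average correlation to be at least −1/(n−1). Mixing independent coins with a uniformly random vector of sum zero shows that the bet is worth max{−w, −1/(n−1)}.*

We study two problems. EVALUATION asks whether a given strategy has $\underline{EU}(s)<0$, and SELECTION asks whether some strategy has $\underline{EU}(s)\ge0$. The first is in NP, because a basic optimal prior has $O(|\mathcal N|)$ nonzero entries, each of polynomial length. The second is therefore in Σ₂ᵖ. In hardness statements, w is a rational number computable in time polynomial in n.

**Linear Formulations.** Following Braun *et al.* [2015], a *formulation* of $\mathcal T$ consists of a polyhedron, a point $v_P$ in it for each prior P, and an affine function $c_s$ for each strategy s. We require that $c_s(v_P)=EU(P,s)$ and that the minimum of $c_s$ over the polyhedron be $\underline{EU}(s)$. The *size* is the number of inequalities; variables and equations are not counted. The program of Fargier *et al.* is a formulation of size at most $F2^n+O(|\mathcal N|)$.

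By linear programming duality, $EU(P,s)-\underline{EU}(s)$ is a nonnegative combination of the slacks of the inequalities at $v_P$, with coefficients depending only on s. Hence, as in [Yannakakis, 1991],

$$\text{size}\ \ge\ \operatorname{rank}_+\big(EU(P,s)-\underline{EU}(s)\big)_{P,s}\tag{2}$$

for any finite sets of priors and strategies, where rank₊ is the nonnegative rank. We use three published facts.

- **(F1)** The matrix $(|x\cap y|-1)^2$, indexed by $x,y\subseteq\{1,\dots,r\}$, has nonnegative rank at least $(3/2)^r$ [Kaibel and Weltge, 2015].
- **(F2)** There are bounded-degree graphs on v vertices whose independent set polytope has a facet–vertex slack matrix of nonnegative rank $2^{\Omega(v/\log v)}$ [Göös *et al.*, 2018].
- **(F3)** A polynomial f of degree at most h on $\{-1,1\}^n$ satisfies $\|f\|_2\le e^h\|f\|_1$ under the uniform distribution [O'Donnell, 2014, Theorem 9.22].

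## 3 Evaluating a Strategy

All our lower bounds use one construction. A *lottery* is a tree of coin nodes with utilities at its leaves, and we identify it with the function of the coins that it pays. It is *complete* if it observes the same sequence of coins whatever the outcomes. The *terms* of a polynomial are its monomials $\alpha\chi_S$, each viewed as a complete lottery. A distribution ν of the coins is *interior* for a lottery if every coin node has positive probability and the conditional mean of its coin lies in (−w,w).

**Lemma 1** *Consider a list of compulsory lotteries and a list of optional ones, with at most h coins per path, and let ν be interior for all of them. For a set Y of optional lotteries, let $f_Y$ be the sum of the compulsory lotteries and those in Y. One can build in polynomial time a coin tree that has one strategy $s_Y$ for each Y, whose other strategies all pay −1, and such that:*

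*(a) if $E_\nu f_Y=0$, then $\underline{EU}(s_Y)=0$ when $f_Y\ge0$ everywhere, and $\underline{EU}(s_Y)<0$ otherwise;*

*(b) every formulation has size at least $\operatorname{rank}_+(f_Y(x))_{x,Y}$, where $x\in\{-1,1\}^n$ and Y ranges over the sets with $f_Y\ge0$ and $E_\nu f_Y=0$;*

*(c) the tree is symmetric if all the lotteries are complete.*

**Proof.** The die has one face per lottery, and every coin node carries $I_w$. The root is a decision node. Its first option rolls the die. If the face designates a compulsory lottery, this lottery is played. If it designates an optional one, the agent chooses between playing it and receiving 0. These choices give the strategies $s_Y$.

All other options pay −1. For each node N of each lottery, one option observes the coins leading to N, stops at the first deviation, and rolls the die if $E_N$ occurs. When the lotteries are complete, we also add, for each of them, an option that rolls the die and then observes its coins. Every sequence of variables in the tree is then of the form σ, (σ,X₀) or (X₀,σ), where σ is a prefix of the sequence of some lottery. All assignments to these sequences occur, which proves (c).

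The options that end with the die force $P(E_N,X_0=j)=P(E_N)/F$ for every leaf N of every lottery. Thus $EU(P,s_Y)=E_Pf_Y/F$ for every prior P.

Let $P_{x,\eta}$ draw the coins from $(1-\eta)\nu+\eta\delta_x$, where $\delta_x$ is the point mass at x, and roll a fair die independently. Since ν is interior, this is a prior for every x and all sufficiently small η ≥ 0. If $E_\nu f_Y=0$, then

$$EU(P_{x,\eta},s_Y)=\eta f_Y(x)/F.$$

This gives (a). Fixing a small η > 0 and applying (2) gives (b). ■

We thus need a distribution that looks almost uniform to every lottery, yet is supported on the zeros of a rich family of nonnegative functions.

**Proposition 1** *Let h ≥ 4 be even, n ≥ 6h and κ ≥ 2. There is a symmetric coin tree with $n^{O(h)}$ nodes whose formulations all have size at least $(3/2)^{n/2}$. For fixed h, EVALUATION is NP-complete on symmetric coin trees with these parameters.*

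**Proof.** Let t = h/2, and let m be the largest even integer at most n/h. Then $m-1>n/h-3\ge n/(2h)$, so

$$(m-1)^{-t}<(2h/n)^t\le w.$$

Set aside t blocks of m *control* coins. The remaining r ≥ n/2 coins $x_1,\dots,x_r$ are *data* coins. Let $\ell_j$ be the sum of block j, and put

$$p=\prod_{j=1}^t(\ell_j/2).$$

The polynomial p is integer-valued and takes the value 1 somewhere.

*The distribution.* Under ν the data coins are fair, and independent of each other and of the control coins. Draw signs $\varepsilon_1,\dots,\varepsilon_t$ uniformly subject to $\prod_j\varepsilon_j=-1$. Given the signs, draw the blocks independently:

- if $\varepsilon_j=-1$, block j is uniform among the vectors of sum zero;
- if $\varepsilon_j=1$, then with probability 1/(m−1) its coins share one fair value, and otherwise they are independent and fair.

In both cases each coin has mean 0, and two coins of block j have correlation $\varepsilon_j/(m-1)$. At least one sign is negative, so p = 0 almost surely.

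Let S be a nonempty set with at most two coins in each block. If S contains a data coin, or exactly one coin of some block, then $E_\nu\chi_S=0$. Otherwise S consists of two coins from each block in some set J, and

$$E_\nu\chi_S=(m-1)^{-|J|}\,E\prod_{j\in J}\varepsilon_j.$$

This is zero unless J contains all the blocks, in which case it is $-(m-1)^{-t}$. So on a set V of at most h coins, with at most two per block, ν has density 1 or $1-(m-1)^{-t}\chi_V$. It follows that ν is interior for any complete lottery on V.

*The functions.* For a polynomial b of degree at most 2 in the data coins, and a number Γ ≥ max|b|, put

$$f=p\,\big(\Gamma(p-1)+b\big).\tag{3}$$

The second factor is nonnegative when p ≥ 2 and nonpositive when p ≤ −1. Moreover f = 0 when p = 0, and f = b when p = 1. Therefore $E_\nu f=0$, and f ≥ 0 if and only if b ≥ 0. (The use of p(p−1) ≥ 0 is borrowed from the hypermetric inequalities; see [Deza and Laurent, 1997].) Every term of f has at most two coins per block and at most max{2t, t+2} = h coins in all.

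*Size of formulations.* For $y\subseteq\{1,\dots,r\}$, take Γ = r² and

$$b=\Big(\sum_{i\in y}\bar x_i-1\Big)^2=1-\sum_{i\in y}\bar x_i+2\sum_{\{i,j\}\subseteq y}\bar x_i\bar x_j.$$

Make the terms of Γp(p−1)+p compulsory. Make the terms of each $-p\bar x_i$ and each $2p\bar x_i\bar x_j$ (i < j) optional, listing them separately. For every y, the function (3) is then some $f_Y$. Fixing the control coins so that p = 1 exhibits the matrix of (F1) as a submatrix of $(f_Y(x))$. Lemma 1(b) gives the bound $(3/2)^r$.

*NP-hardness.* Given a circuit of AND and NOT gates, choose n large enough to assign a data coin to every input and gate. Let π be the sum of the output bit and of the following penalties:

- $\bar x_i\bar x_j-2(\bar x_i+\bar x_j)\bar x_k+3\bar x_k$ when gate k is the AND of i and j;
- $(\bar x_i+\bar x_k-1)^2$ when gate k is the negation of i.

Then π takes nonnegative integer values, and vanishes exactly on the correct computations with output 0. Take b = π−1 and make all terms of (3) compulsory. By Lemma 1(a), $\underline{EU}(s_\emptyset)<0$ if and only if some input gives output 0. ■

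Pruning dominated strategies, as Fargier *et al.* do, removes none of the strategies $s_Y$ used in the size bound. Indeed, they all have the same nonnegative expected utility under the uniform prior U, because the optional terms have mean zero. Furthermore, U+ε(U−P) is a prior for every prior P and small ε > 0. If one of these strategies beats another under P, it therefore loses under some other prior.

**Narrow Intervals.** We now show that Proposition 1 is optimal up to an absolute constant in κ. The first case of the next lemma, with its proof, comes from O'Donnell and Zhao [2018, Section 3.1].

**Lemma 2** *Suppose that κ ≤ e⁻³, or that h = 2 and w ≤ 1/(n+1). Then any numbers $c_S\in[-w,w]$, for 1 ≤ |S| ≤ h, are the moments $E\chi_S$ of some distribution of the coins.*

**Proof.** In the first case, suppose not. By separation, some polynomial $f=\sum_{|S|\le h}\hat f(S)\chi_S\ge0$ satisfies $\hat f(\emptyset)+\sum_{S\ne\emptyset}\hat f(S)c_S<0$. There are at most $(en/h)^h$ sets S, and $\|f\|_1=\hat f(\emptyset)$. The Cauchy–Schwarz inequality and (F3) give the contradiction

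$$\Big|\sum_{S\ne\emptyset}\hat f(S)c_S\Big|\le w\,(en/h)^{h/2}e^h\hat f(\emptyset)=(\kappa e^3)^{h/2}\hat f(\emptyset)\le\hat f(\emptyset).$$

In the second case, partition the edges of the complete graph on {0,…,n} into n+1 matchings, according to i+j modulo n+1. Pick one matching uniformly. For each of its edges {i,j} with i,j ≥ 1, draw two fair coins with correlation $(n+1)c_{\{i,j\}}$. For an edge {0,i}, draw coin i with mean $(n+1)c_{\{i\}}$. Unmatched coins are fair, and all these draws are independent. The resulting moments are the $c_S$. ■

The *signed program* of $\mathcal T$ minimizes EU(Q,s) over all signed measures Q of total mass 1 that satisfy (1).

**Proposition 2** *For a symmetric coin tree satisfying either hypothesis of Lemma 2, the signed program is a formulation of size at most $2|\mathcal N|$, and $\underline{EU}(s)$ can be computed in polynomial time.*

**Proof.** Each coin node contributes two inequalities, and die nodes contribute only equations. Let Q be feasible. It suffices to find a distribution P with $P(E_N)=Q(E_N)$ for every node N.

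Consider the sequence of variables on any path. By symmetry, (1) applies after every assignment to every proper prefix of this sequence. By induction, the marginal of Q on the sequence is a probability distribution. Given the earlier variables, each coin has mean in [−w,w] and the die is uniform.

Let S be a nonempty set of coins on this path. Conditioning on all that precedes its last coin gives $|E_Q\chi_S|\le w$. If the die is also on the path, then $|E_Q[\chi_S\mid X_0=j]|\le w$ as well. Indeed, the same conditioning applies when the die precedes that coin, and otherwise the die is independent of $\chi_S$.

Set $c_{j,S}=E_Q[\chi_S\mid X_0=j]$ if some path contains both S and the die. Failing that, set $c_{j,S}=E_Q\chi_S$ if some path contains S, and $c_{j,S}=0$ if none does. Let P roll a fair die and, on face j, draw the coins with moments $c_{j,S}$, as Lemma 2 permits.

Then P and Q agree on $\chi_S$ whenever S lies on a path. They also agree on $\mathbf 1[X_0=j]\chi_S$ whenever S and the die lie on a common path. These functions, with S = ∅ allowed, span the indicators of all the events $E_N$, so P is as required.

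Finally, the signed program can be written in the unknowns $E_Q[\mathbf 1[X_0=j]\chi_S]$, for the sets S lying on a path. By symmetry, a path with k coins satisfies $2^k\le|\mathcal N|$, so there are polynomially many unknowns. ■

## 4 Selecting a Strategy

At the same threshold, resolute choice moves up one level of the polynomial hierarchy.

**Proposition 3** *Fix an even h ≥ 4 and consider symmetric coin trees with n ≥ 6h. SELECTION is NP-complete for κ ≤ e⁻³, and Σ₂ᵖ-complete for κ ≥ 2.*

**Proof.** For κ ≤ e⁻³, membership in NP follows from Proposition 2. Given an instance $a_1,\dots,a_k$ of PARTITION, apply Lemma 1 with ν uniform, compulsory lotteries $-a_iX_1$ and optional lotteries $2a_iX_1$. A multiple of $X_1$ is nonnegative only if it is zero. Hence a strategy of value at least 0 exists exactly when a partition does.

For κ ≥ 2, we reduce from the Σ₂ᵖ-complete problem of deciding whether the first k inputs of a circuit can be set so that it outputs 1 whatever the other inputs. Keep p, ν and π from the proof of Proposition 1. For $y\in\{0,1\}^k$, let

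$$b_y=\pi-1+\sum_{i\le k}\mathbf 1[\bar x_i\ne y_i]=b_0-\sum_{i\le k}y_ix_i.$$

Then $b_y\ge0$ if and only if y is such a setting. Choose Γ to bound every $|b_y|$. Make the terms of $\Gamma p(p-1)+pb_0$ compulsory, and those of each $-px_i$, i ≤ k, optional. A suitable y yields a strategy of value 0.

Conversely, suppose that $\underline{EU}(s_Y)\ge0$. We have

$$f_Y=\Gamma p(p-1)+pb_0-\sum_{i\le k}p_ix_i,$$

where each $p_i$ is a sum of some of the terms of p. We must show that $p_i\in\{0,p\}$.

Since $E_\nu f_Y=0$, Lemma 1(a) gives $f_Y\ge0$, so $f_Y$ vanishes on the support of ν. On this support p = 0 and the data coins are arbitrary, so every $p_i$ vanishes there too. Fix a block j. Taking $\varepsilon_j$ as the only negative sign shows that the support includes every control vector with $\ell_j=0$.

For any fixed values of the other blocks, $p_i$ is therefore a linear form in block j that vanishes on all vectors of sum zero. Exchanging a 1 and a −1 shows that its coefficients are equal. As this holds for all values of the other blocks, the coefficient of a monomial in $p_i$ does not depend on which coin of block j it contains. This is true for every j, so $p_i=y_ip$ for some $y_i\in\{0,1\}$. Setting p = 1 now gives $b_y\ge0$. ■

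## 5 Two Boundary Cases

**Two Coins per Path.** When h = 2, the function b in (3) must be affine. The hard problem must then be hidden in the coefficients of p. We use a subset-sum encoding, as in the lower bound for knapsack polytopes of Pokutta and Van Vyve [2013]. The additional difficulty is to keep every correlation below (1+δ)/n.

**Proposition 4** *Fix δ > 0, and let h = 2 and w ≥ (1+δ)/n. For large n, there is a symmetric coin tree of polynomial size whose formulations all have size $2^{\Omega(n/\log n)}$. EVALUATION is NP-complete on symmetric coin trees with these parameters.*

**Proof.** Let G be a graph with v vertices and edges $\{\alpha_j,\beta_j\}$, j = 1,…,q. Take data coins $x_*$, $x_\alpha$ for each vertex and $x'_j$ for each edge, and put

$$\Lambda=\bar x_*+\sum_{j=1}^q4^j\big(\bar x_{\alpha_j}+\bar x_{\beta_j}+\bar x'_j-\bar x_*\big).$$

Each bracket has absolute value at most 3. Hence Λ = 1 exactly when $\bar x_*=1$ and all brackets vanish. These solutions correspond bijectively to the independent sets of G. Let L = 2q+3 and $K=2^L$. Since |Λ−1| < K, the condition Λ = 1 is equivalent to Λ ≡ 1 (mod K).

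The *weight* of a data coin is its coefficient in Λ. Add three *auxiliary* coins of weight $2^j$ for each j = 0,…,L−1. Add a last auxiliary coin, with an integer weight in [−K,K] that makes the total weight W divisible by 2K. Let u be the vector of these k = O(v+q) data and auxiliary coins, and let c be the vector of their weights. All weights have absolute value at most K.

Take m further coins $z_1,\dots,z_m$, where m is the largest even integer at most n−k. If v+q ≤ γn for a small enough γ = γ(δ) > 0, and n is large, then m ≥ k and 1/(m−1) < w. Define

$$p=\tfrac12\Big(c\cdot u+K\sum_iz_i\Big).$$

Since $c\cdot u=2c\cdot\bar u-W$, the value of p is an integer congruent to $c\cdot\bar u$ modulo K.

*The distribution.* Draw the data coins and the last auxiliary coin independently and fairly. Then, for j = 0,…,L−1, draw the triple of weight $2^j$ uniformly among the four assignments whose parity makes the running total of $c\cdot\bar u$ divisible by $2^{j+1}$. Given the earlier draws, the coins of a triple are fair and pairwise independent. So all coordinates of u have mean 0 and are uncorrelated.

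The number $R=c\cdot u/K$ is an even integer with |R| ≤ k, ER = 0 and ER² ≤ k. Draw z uniformly among the vectors of sum −R. Under the resulting distribution ν we have p = 0, $Ez_i=0$, and

$$Ez_iz_j=\frac{ER^2-m}{m(m-1)}\quad(i\ne j),\qquad Ez_iu_j=-\frac{c_j}{Km}.$$

All means vanish, and all correlations have absolute value at most 1/(m−1) < w. Thus ν is interior for every lottery on two of these coins.

*The functions.* Let b be affine in the vertex coins, with |b| ≤ B, and let A count the auxiliary coins equal to 1. With Γ = B(k+1), put

$$f=p\,\big(\Gamma(p-1)+b+BA\big).$$

This polynomial has degree at most 2, and $E_\nu f=0$. As for (3), it is nonnegative when p ≠ 1. It is also nonnegative when p = 1 and A ≥ 1. When p = 1 and A = 0, we have Λ = 1 and f = b. Every independent set occurs in this way, by taking $\sum_iz_i=W/K$. Hence f ≥ 0 if and only if b is nonnegative on the independent sets.

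Taking $b=\tau-1-\sum_\alpha\bar x_\alpha$ in Lemma 1(a) reduces the existence of an independent set of size τ to EVALUATION.

For the size bound, Cramer's rule shows that every facet inequality b ≥ 0 of the independent set polytope can be written with integer coefficients of O(v log v) bits. Choose one B for all facets. Make the terms of p(Γ(p−1)+BA) compulsory. For each bit position i and vertex α, make the terms of $\pm2^ip$ and $\pm2^ip\bar x_\alpha$ optional. The matrix of Lemma 1(b) then contains the slack matrix of the polytope. We conclude by (F2), with v = Θ(n). ■

With Proposition 2, this places the threshold at w = (1+o(1))/n. Any improvement of (F2) for graphs with O(v) edges carries over directly; for recent work on such bounds, see [arXiv:2612.35578].

**Asymmetric Trees.** If a coin is observed only after certain outcomes, small visible biases can conceal a large one. Repeating this effect destroys the polynomial threshold.

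**Proposition 5** *Let h = 7, n ≥ 9 and $w\ge2^{-n/4}$. There is a coin tree of polynomial size, not required to be symmetric, whose formulations all have size at least $(3/2)^{(n-5)/4}$. EVALUATION is NP-complete on coin trees with these parameters.*

**Proof.** Let L = ⌊(n−5)/4⌋, so that $2^{-L-3}<w$. Reserve a coin z, and 3L+4 coins read as 0/1 bits. These bits are $a_0,\dots,a_L$, then $d_i,d'_i$ for 0 ≤ i < L, and $g_1,g_2,g_3$. At least (n−5)/4 data coins remain. Consider the equations

$$a_i=d_i+d'_i,\qquad d_i=a_{i+1},\qquad d'_i=a_{i+1}\qquad(0\le i<L).$$

A *pattern* is a partial assignment of one of three types:

1. an assignment to the variables of one equation that violates it;
2. $a_L=1$;
3. $a_0=g_1=\dots=g_{j-1}=1$ and $g_j=0$, for j = 1, 2, 3.

The difference between the two sides of an equation is a linear combination of indicators of type 1. Hence so is $a_i-2a_{i+1}$. With type 2, it follows that $a_0$ lies in the span of the pattern indicators. Subtracting those of type 3 leaves the indicator of

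$$H=\{a_0=g_1=g_2=g_3=1\}.$$

This gives explicit integers $\lambda_C$ of O(L) bits, indexed by the patterns, such that

$$\varphi:=(1-z)\mathbf 1_H=\mathbf 1_H-\sum_C\lambda_Cz\mathbf 1_C.$$

For b of degree at most 2 in the data coins, the right-hand side expresses φb as a sum of lotteries. Each tests the bits of H or of a pattern, and pays 0 at the first deviation. It then observes z, *only in the case of a pattern*, and finally at most two data coins. No path has more than seven coins.

It remains to find an interior ν under which φ = 0. For i < L, let $T_i(a_i,d_i,d'_i)$ equal $2^{-i-2}$ at (1,1,0) and (1,0,1), equal $-2^{-i-1}$ at (0,0,0), and equal 0 elsewhere. Let $T_L=2^{-L-3}(2a_L-1)$ and $\beta=\sum_{i\le L}T_i$. Under uniform bits the $T_i$ are independent with mean zero, and

$$E[T_i\mid a_i]=2^{-i-3}(2a_i-1),\qquad E[T_i\mid d_i]=2^{-i-4}(2d_i-1).$$

The second formula also holds for $d'_i$. So β has conditional mean 0 on every pattern of type 1, mean $2^{-L-3}$ given $a_L=1$, and mean 1/8 given $a_0=1$. Summing the geometric series gives |β| ≤ 1 everywhere, and |β| ≤ 1/2 when $a_0=1$.

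Define β′ = β when $a_0=0$, β′ = 1 on H, and β′ = (8β−1)/7 elsewhere. Then |β′| ≤ 1, and averaging β′ over $g_1,g_2,g_3$ returns β. Thus β′ has conditional mean 0 on patterns of types 1 and 3, and $2^{-L-3}$ on the pattern of type 2.

Under ν, let the bits and data coins be independent and fair, and give z conditional mean β′. Then ν is interior for all the lotteries above, and φ = 0 almost surely. Since φ takes exactly the values 0 and 2, we have φb ≥ 0 if and only if b ≥ 0. Both claims follow as in Proposition 1, with φb in place of (3). ■

## 6 Conclusion

For symmetric coin trees with h even, we have determined when the exponential program of Fargier *et al.* can always be replaced by a small one. The answer is tight up to an absolute constant in κ, and asymptotically exact for h = 2. For asymmetric trees, even exponentially narrow intervals do not guarantee a small program.

Several questions remain open. For fixed odd h ≥ 3, Proposition 2 and the lower bounds for h−1 leave a gap of order √n in w. Our lower bounds concern exact evaluation, and those of Section 5 use utilities with polynomially many bits, so good approximations may exist well above the threshold. Finally, we have only treated intervals around the uniform distribution.

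## References

[arXiv:2612.35578] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, 2026.

[Braun *et al.*, 2015] G. Braun, S. Pokutta, and D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. In *STOC*, 2015.

[Deza and Laurent, 1997] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[Fargier *et al.*, 2011] H. Fargier, G. Jeantet, and O. Spanjaard. Resolute choice in sequential decision problems with multiple priors. In *IJCAI*, 2011.

[Fiorini *et al.*, 2015] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[Georgakopoulos *et al.*, 1988] G. Georgakopoulos, D. Kavvadias, and C. H. Papadimitriou. Probabilistic satisfiability. *Journal of Complexity*, 4:1–11, 1988.

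[Gilboa and Schmeidler, 1989] I. Gilboa and D. Schmeidler. Maxmin expected utility with non-unique prior. *Journal of Mathematical Economics*, 18:141–153, 1989.

[Göös *et al.*, 2018] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018.

[Jeantet and Spanjaard, 2009] G. Jeantet and O. Spanjaard. Optimizing the Hurwicz criterion in decision trees with imprecise probabilities. In *Algorithmic Decision Theory*, pages 340–352, 2009.

[Kaibel and Weltge, 2015] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53:397–401, 2015.

[McClennen, 1990] E. F. McClennen. *Rationality and Dynamic Choice*. Cambridge University Press, 1990.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

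[O'Donnell and Zhao, 2018] R. O'Donnell and Y. Zhao. On closeness to k-wise uniformity. In *APPROX/RANDOM*, 2018. arXiv:1806.03569.

[Pokutta and Van Vyve, 2013] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41:347–350, 2013.

[Wiesemann *et al.*, 2013] W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38:153–183, 2013.

[Yannakakis, 1991] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
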